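# Which skeletons make fixed points compose? A characterization and new gluing rules for threshold-linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a cyclic, clique or disjoint union of graph-based threshold-linear networks (TLNs), any choice of one fixed point support per component gives a support of the whole network. We ask which other wiring diagrams, or *skeletons*, have this property, and call them *compositional*. In our setting each neuron sends one weak inhibitory weight along the edges of the skeleton, one strong weight along its non-edges, and arbitrary weights between these two within its own component.

We characterize the compositional skeletons and recognize them in polynomial time. Those that are not themselves nontrivial low-rank gluings must have uniform in-degree. We then show that every permutation defines a skeleton with an exact gluing rule, in which the active components form a union of cycles of the permutation. The three classical rules are special cases. Every doubly regular tournament obeys the same rule as a cyclic union. In contrast, deciding whether a given skeleton obeys that exact rule is coNP-complete.

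**Relevance to life sciences.** Within this model, we identify all wiring diagrams under which the fixed point patterns of different modules can be combined freely, whatever the modules are and without tuning any synapse. The results concern fixed points, stable or unstable, and make no claim about attractors.

**Mathematical content.** The setting includes all combinatorial threshold-linear networks (CTLNs) and generalized CTLNs (gCTLNs) on composite graphs. The proofs use linear programming duality and Perron–Frobenius theory.

## 1. Introduction

A gluing rule computes the fixed point supports of a modular network from those of its parts. Curto, Geneson and Morrison [2] proved such rules for cyclic, clique and disjoint unions of CTLNs. Parmelee et al. [3] showed that under any simply-embedded partition, global supports are unions of local ones. Londoño Álvarez [1] extended this constraint to low-rank gluings of TLNs, determined which unions occur in rank-1 gluings, and proved the three classical rules for gCTLNs.

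These results suggest that composition is a property of the wiring between components, independent of both the components and the precise weights. It is then natural to ask what is special about the cycle, the clique and the independent set. *For which skeletons is every choice of local fixed point supports realized globally?*

The closest earlier classification is due to Curto, Langdon and Morrison [4]. They let every synapse vary independently, subject to the graph, and found that only four graphs always have a fixed point of full support. All four have at most three nodes. The low-rank structure of [1] ties together the weights leaving each neuron, and this changes the answer substantially.

We give a necessary and sufficient condition for arbitrary skeletons, and show that it is very rigid for indecomposable ones. The rigidity leads to a family of gluing rules indexed by permutations. It also shows that, among indecomposable compositional skeletons, this family is exactly the one in which deleting any node creates a graphical domination, the mechanism used for cyclic unions in [1]. Other compositional skeletons lie beyond that mechanism.

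**Roadmap.** Section 2 states the characterization (Section 2.2), the new gluing rules (Section 2.3) and the hardness result (Section 2.4). Section 3 contains the proofs, and Section 4 discusses limitations and open questions.

> **Box 1. Context on the mathematical methods**
>
> After rescaling, the fixed points of our networks are symmetric equilibria of a matrix game. A whole component then acts on the rest of the network as a single node with an unknown self-interaction in $(0,1)$. Our question becomes whether a linear system keeps a positive solution as its diagonal ranges over an open cube.
>
> **Further reading.** See [5] for graph rules, [8] for symmetric equilibria, and [10] for linear systems with uncertain coefficients.

## 2. Results

A TLN on $n$ neurons with uniform input $\theta>0$ is the system
$$\frac{dx_i}{dt}=-x_i+\Big[\sum_{j=1}^n W_{ij}x_j+\theta\Big]_+,\qquad i\in[n].$$
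We write $\operatorname{FP}(W)$ for the set of supports of its fixed points, and $W_\tau$ for a principal submatrix. We do not assume nondegeneracy. Graphs are directed and loopless, and an undirected edge means a pair of opposite edges.

### 2.1 Compositional skeletons

**Definition 1.** Let $H$ be a graph on $[N]$, and let $\tau_1,\dots,\tau_N$ be a partition of $[n]$ into nonempty sets. A TLN is an *$H$-gluing* if there are numbers $0<\varepsilon_j<1$ and $\delta_j>0$ such that $W_{jj}=0$ and, for distinct neurons $j\in\tau_\ell$ and $i\in\tau_m$,
$$\begin{cases}
W_{ij}=-1+\varepsilon_j & \text{if } \ell\to m \text{ in } H,\\
W_{ij}=-1-\delta_j & \text{if } \ell\ne m \text{ and } \ell\not\to m,\\
-1-\delta_j\le W_{ij}\le -1+\varepsilon_j & \text{if } \ell=m.
\end{cases}$$

Every $H$-gluing is a low-rank gluing in the sense of [1]. If all internal weights take their extreme values, we obtain a gCTLN on a *composite graph* with skeleton $H$. If in addition $\varepsilon_j=\varepsilon$ and $\delta_j=\delta$ for all $j$, we obtain a CTLN.

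**Definition 2.** A *full union* is a set $\sigma_1\cup\dots\cup\sigma_N$ with $\sigma_\ell\in\operatorname{FP}(W_{\tau_\ell})$ for every $\ell$. The skeleton $H$ is *compositional* if, in every $H$-gluing, every full union belongs to $\operatorname{FP}(W)$. It obeys the *product rule* if, in every $H$-gluing, $\operatorname{FP}(W)$ consists exactly of the full unions.

It is not enough for the CTLN on $H$ to have a fixed point of full support. The graph $1\leftrightarrow2\to3\to4$ has one for all $\varepsilon,\delta$, and so does a pair of neurons with no edges. Yet substituting this pair for node 3 gives a CTLN with no such fixed point (see Section 3.1).

### 2.2 Main theorems: the characterization

Let $\operatorname{out}(j)=\{i: j\to i\}$ and $\operatorname{out}[j]=\operatorname{out}(j)\cup\{j\}$. For $z\in\mathbb R^N$, write $z(X)=\sum_{i\in X}z_i$.

**Definition 3.** A *certificate* for a set $K\subsetneq[N]$ is a vector $z\in\mathbb R^N$ with $z([N])=0$ such that
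$$z(\operatorname{out}(j))\ge0\quad\text{and}\quad z(\operatorname{out}[j])\ge0\qquad\text{for all } j\notin K,$$
with at least one of these inequalities strict. We say $z$ is *strict at* $j\notin K$ if one of the two inequalities for $j$ is strict.

Certificates are a weighted form of graphical domination [2, 6]. Recall that $u'$ *dominates* $u$ if $u\to u'$, $u'\not\to u$, and every node sending an edge to $u$ also sends one to $u'$. If this happens in $H-K$, then $e_{u'}-e_u$ is a certificate for $K$.

As in [1, 3], a set $K$ is *simply-embedded* if each node outside $K$ sends edges to all of $K$ or to none of it.

**Theorem 1 (compositional skeletons).** *Fix any $0<\varepsilon<1$ and $\delta>0$. For a graph $H$, the following are equivalent.*

*(a) $H$ is compositional.*

*(b) Every full union is a fixed point support in every CTLN with parameters $\varepsilon,\delta$ on a composite graph with skeleton $H$.*

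*(c) The empty set has no certificate, and every nonempty proper subset of $[N]$ has one.*

*(d) The empty set has no certificate, and every nonempty proper simply-embedded subset of $[N]$ has one.*

*These conditions can be decided in polynomial time, using at most $2N-1$ linear programs.*

The equivalence of (a) and (b) explains part of the robustness found in [1]. If a skeleton composes all CTLN components at a single parameter value, it automatically composes all gCTLN components at all parameter values.

Call $H$ *indecomposable* if it has no simply-embedded set $K$ with $1<|K|<N$. Equivalently, a gCTLN on $H$ is a low-rank gluing only for the two trivial partitions.

**Theorem 2 (indecomposable skeletons).** *An indecomposable graph $H$ on $N\ge2$ nodes is compositional if and only if it has uniform in-degree and, for every node $k$, there is a nonzero $z\in\mathbb R^N$ with $z([N])=0$ such that for all $j\ne k$,*
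$$\begin{cases}
z_j\le0 \text{ and } z(\operatorname{out}[j])=0 & \text{if } k\to j,\\
z_j\ge0 \text{ and } z(\operatorname{out}(j))=0 & \text{if } k\not\to j.
\end{cases}\tag{1}$$

For CTLNs, uniform in-degree is a sufficient condition for a fixed point of full support [2]. As noted in [1], the argument for this depends on the synapses being identical. Theorem 2 shows that for indecomposable skeletons, uniform in-degree reappears as a *necessary* condition for tolerating heterogeneous synapses.

### 2.3 Application to new gluing rules

For a permutation $\pi$ of $\mathbb Z_N$, define the skeleton $H_\pi$ by
$$\operatorname{out}(j)=\{j+1,j+2,\dots,\pi(j)\}.$$
The interval is read cyclically, and is empty when $\pi(j)=j$.

**Theorem 3 (permutation unions).**

*(a) In every $H_\pi$-gluing, a nonempty set $\sigma\subseteq[n]$ belongs to $\operatorname{FP}(W)$ if and only if $\{\ell:\sigma\cap\tau_\ell\ne\emptyset\}$ is a union of cycles of $\pi$ and every nonempty $\sigma\cap\tau_\ell$ belongs to $\operatorname{FP}(W_{\tau_\ell})$. In particular, $H_\pi$ is compositional, and*
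$$|\operatorname{FP}(W)|=\prod_{\text{cycles } c\text{ of }\pi}\Big(1+\prod_{\ell\in c}|\operatorname{FP}(W_{\tau_\ell})|\Big)-1.$$

*(b) An indecomposable graph $H$ on $N\ge3$ nodes is isomorphic to some $H_\pi$ if and only if it is compositional and $H-k$ has a dominated node for every $k$.*

The first three rows below recover Theorems 3 and 4 of [1].

| permutation | architecture | active components |
|---|---|---|
| $j\mapsto j$ | disjoint union | any nonempty set |
| $j\mapsto j+1$ | cyclic union | all |
| $j\mapsto j-1$ | clique union | all |
| $j\mapsto j+d$, $0<d<N$ | each component projects to the next $d$ | any nonempty union of residue classes mod $\gcd(N,d)$ |
| any of the $(N-1)!$ cyclic permutations | projections of varying range | all |

For example, arrange the components on a ring and let each project to the next two. With five components the product rule holds. This skeleton is indecomposable, so it cannot be built by nesting the classical unions. With six components, a fixed point activates the even components, the odd components, or all of them.

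The next theorem gives further families. A tournament is *doubly regular* if it has $4\lambda+3$ nodes, all of out-degree $2\lambda+1$, and any two nodes have exactly $\lambda$ common out-neighbors. Paley tournaments are examples. An undirected $d$-regular graph is *strongly regular* with parameters $(N,d,\lambda,\mu)$ if it is not complete, adjacent nodes have $\lambda$ common neighbors, and distinct nonadjacent nodes have $\mu$.

**Theorem 4 (regular designs).**

*(a) Every doubly regular tournament obeys the product rule.*

*(b) Every strongly regular graph with $0<\mu<d$ is compositional.*

Symmetry alone does not suffice. Directed rings of every length are compositional, but bidirectional rings have a sharp cutoff.

**Corollary 1.** *The undirected cycle on $N\ge3$ nodes is compositional if and only if $N\le6$.*

### 2.4 Application to the product rule and core motifs

The product rule says that all full unions occur and that nothing else does. Theorem 1 decides the first assertion efficiently. Unless P = NP, there is no efficient test for the two together.

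**Theorem 5 (complexity of the product rule).** *Deciding whether a graph obeys the product rule is coNP-complete. Moreover, for any fixed $0<\varepsilon<1$ and $\delta>0$, it is coNP-hard to decide whether the CTLN on a given graph has $\operatorname{FP}(W)=\{[n]\}$, that is, whether the graph is a core motif in the sense of [7].*

## 3. Proofs

### 3.1 Technical background

We write $\mathbf 1$ for the all-ones vector and $J$ for the all-ones matrix. "Positive" means that every entry is strictly positive. Let $A$ be the adjacency matrix of $H$, with $A_{ij}=1$ when $j\to i$. For $t\in(0,1)^N$, put
$$A_t=A+\operatorname{diag}(t).$$
Then
$$(z^\top A_t)_j=(1-t_j)\,z(\operatorname{out}(j))+t_j\,z(\operatorname{out}[j]).\tag{2}$$

An *equilibrium* of a square matrix $M$ is a probability vector $p$ such that, for some $v$, we have $(Mp)_i\le v$ for all $i$, with equality whenever $p_i>0$. We call $v$ its *value*.

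We use three classical facts.

- **Nash [8].** Every real square matrix has an equilibrium.
- **Motzkin's transposition theorem [11].** A finite system of linear forms $f_i>0$, $g_j=0$ has no solution if and only if $\sum\alpha_if_i+\sum\zeta_jg_j=0$ identically, for some real $\zeta_j$ and some $\alpha_i\ge0$ that are not all zero.
- **Perron–Frobenius.** Let $Q$ be an irreducible square matrix with nonnegative off-diagonal entries. If $Q$ has a positive left or right null vector, then its left and right kernels are each spanned by one positive vector.

The next two lemmas are elementary changes of variables. For an $H$-gluing, define
$$M_{ij}=\frac{(W-I)_{ij}+1+\delta_j}{\varepsilon_j+\delta_j}.\tag{3}$$
All entries of $M$ lie in $[0,1]$, and its diagonal entries lie in $(0,1)$. For $i\in\tau_m$ and $j\in\tau_\ell$ with $m\neq\ell$, we have $M_{ij}=A_{m\ell}$.

**Lemma 1.** *$\operatorname{FP}(W)$ is the set of supports of equilibria of $M$. The same holds for $W_{\tau_\ell}$ and $M_{\tau_\ell}$.*

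*Proof.* A vector $x\ge0$ is a fixed point exactly when $((W-I)x)_i\le-\theta$ for all $i$, with equality on its support. In particular, $x\ne0$. Setting $p_j=(\varepsilon_j+\delta_j)x_j$ gives
$$((W-I)x)_i=(Mp)_i-\sum_j(1+\delta_j)x_j.$$
The last sum does not depend on $i$, so a fixed point gives an equilibrium after normalization.

Conversely, an equilibrium gives a vector $x$ with $((W-I)x)_i\le -c$ for all $i$, with equality on its support. Here $c>0$, since all entries of $W-I$ are negative. Then $\theta x/c$ is a fixed point. ∎

The following lemma is a variant of the composition property of tournament games [9]. The fact that global equilibria restrict to local ones corresponds to [1, Theorem 1].

**Lemma 2.** *Let $M$ be a square matrix, partitioned by $\tau_1,\dots,\tau_N$ so that each off-diagonal block has identical rows. Given equilibria $\xi^\ell$ of the diagonal blocks, with values $v_\ell$, define*
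$$B_{\ell\ell}=v_\ell,\qquad B_{m\ell}=\sum_{j\in\tau_\ell}M_{ij}\xi^\ell_j\quad(i\in\tau_m,\ m\ne\ell).$$
*The equilibria of $M$ are exactly the vectors $p=\sum_\ell r_\ell\xi^\ell$, where the $\xi^\ell$ range over all such choices and $r$ is an equilibrium of $B$. The values of $p$ and $r$ agree.*

*For the matrix (3) of an $H$-gluing, $B=A_t$ with $t=(v_1,\dots,v_N)\in(0,1)^N$.*

*Proof.* Let $p$ be an equilibrium of $M$, and put $r_\ell=p(\tau_\ell)$. If $r_\ell>0$, then $\xi^\ell=p_{\tau_\ell}/r_\ell$ is an equilibrium of $M_{\tau_\ell}$, because the other blocks contribute equally to all rows in $\tau_\ell$. If $r_\ell=0$, choose any equilibrium $\xi^\ell$. Thus $p=\sum r_\ell\xi^\ell$.

For any probability vector $p$ of this form and any $i\in\tau_m$,
$$(Mp)_i=(Br)_m-r_m\big(v_m-(M_{\tau_m}\xi^m)_i\big).$$
So the maximum of $(Mp)_i$ over $\tau_m$ is $(Br)_m$, and it is attained throughout the support of $\xi^m$. Hence $p$ is an equilibrium if and only if $r$ is, and the values agree.

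For an $H$-gluing, $v_\ell$ is a convex combination of numbers in $[0,1]$ that puts positive weight on a diagonal entry. Therefore $0<v_\ell<1$. ∎

In the example of Section 2.1, all diagonal entries of $M$ equal some $t_0\in(0,1)$. After the substitution, the equation $Mx=\mathbf 1$ forces $x_i=1/(1+t_0)$ on the first four neurons. The last entry then has the sign of $1-2/(1+t_0)$, which is negative.

### 3.2 Proof of Theorem 1: compositional skeletons

We first identify the system to which certificates are dual. Eliminating $t$ in favor of linear inequalities is the device of Oettli and Prager [10].

**Lemma 3.** *A set $K\subsetneq[N]$ has no certificate if and only if some $x\in\mathbb R^N$ satisfies*
$$x_k=0,\ \ (Ax)_k=1\quad(k\in K),\qquad (Ax)_j<1<(Ax)_j+x_j\quad(j\notin K).\tag{4}$$
*In particular, $\emptyset$ has no certificate if and only if $A_tx=\mathbf 1$ has a positive solution for some $t\in(0,1)^N$.*

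*Proof.* Replace the constant 1 in (4) by a variable $v$. The inequalities force $x_j>0$ for $j\notin K$, and hence $v>0$, so solvability is unchanged.

By Motzkin's theorem, there is no solution exactly when
$$\sum_{j\notin K}\Big(\alpha_j\big(v-(Ax)_j\big)+\beta_j\big((Ax)_j+x_j-v\big)\Big)+\sum_{k\in K}z_k\big(v-(Ax)_k\big)=0$$
identically in $v$ and $(x_j)_{j\notin K}$, for some real $z_k$ and some $\alpha_j,\beta_j\ge0$ that are not all zero. Put $z_j=\alpha_j-\beta_j$ for $j\notin K$. Comparing coefficients, the identity says
$$z([N])=0,\qquad \beta_j=z(\operatorname{out}(j)),\qquad \alpha_j=z(\operatorname{out}[j]).$$
This is the definition of a certificate. For the last assertion, take $t_j=(1-(Ax)_j)/x_j$. ∎

**Lemma 4.** *If $A_tx=\mathbf 1$ has a positive solution for a dense set of $t\in(0,1)^N$, then condition (c) of Theorem 1 holds.*

*Proof.* By Lemma 3, the empty set has no certificate. Suppose that a nonempty proper set $K$ has none, and let $x$ solve (4).

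Choose $t_K\in(0,1)^K$ such that $(A_t)_K\,\xi=\mathbf 1$ has a solution with no zero entry. This is possible because the determinant and all Cramer determinants are nonzero polynomials in $t_K$. The matrix is nonnegative, so some entry of $\xi$ is positive. Extend $\xi$ by zeros, and for small $\eta>0$ put
$$x'=(1+\eta)x-\eta\xi.$$
This vector has no zero entry and at least one negative entry.

For $y$ with no zero entry, define $\phi(y)_j=(1-(Ay)_j)/y_j$, so that $A_{\phi(y)}y=\mathbf 1$. For $k\in K$ we have $1-(Ax')_k=-\eta t_k\xi_k$, and so $\phi(x')_k=t_k$. For $j\notin K$, the strict inequalities in (4) give $\phi(x')_j\in(0,1)$ when $\eta$ is small.

Thus the set $\Omega$ of vectors $y$ with no zero entry, some negative entry, and $\phi(y)\in(0,1)^N$ is open and nonempty. The rational function $\det A_{\phi(y)}$ is nonzero at small positive multiples of $\mathbf 1$, by diagonal dominance. It is therefore nonzero at some $y\in\Omega$.

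For every $t$ near this $\phi(y)$, the unique solution of $A_tx=\mathbf 1$ has a negative entry. This contradicts density. ∎

Call a graph *good* if, for every $t$ with entries in $(0,1)$, its matrix $A_t$ is invertible and $A_t^{-1}\mathbf 1$ is positive. A single node is good. The central step is that certificates allow good blocks to be merged.

**Lemma 5 (merging).** *Suppose $\emptyset$ has no certificate. Let $\mathcal P$ be a partition of $[N]$ into at least two simply-embedded sets. Suppose each $K\in\mathcal P$ induces a good graph and has a certificate $z^K$.*

*Then there is $\mathcal C\subseteq\mathcal P$ with $|\mathcal C|\ge2$ whose union $U$ is simply-embedded and induces a good graph. Moreover, the matrix $Z=(z^K(L))_{K,L\in\mathcal C}$ has kernel $\mathbb R\mathbf 1$ and a positive left null vector $\rho$.*

*Proof.* For distinct blocks, draw an arrow $K\Rightarrow L$ if $z^K$ is strict at some node of $L$. Let $\mathcal C$ be a strongly connected component with no arrow leaving it. Every block has an outgoing arrow, so $|\mathcal C|\ge2$.

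For $K\in\mathcal C$ and $j\notin U$, we have
$$z^K(\operatorname{out}(j))=z^K(\operatorname{out}[j])=0.\tag{5}$$
Hence $z^K$ vanishes outside $U$, and $Z\mathbf 1=0$.

*Step 1: a sign pattern valid for every $t$.* For $L\in\mathcal C$, let $\xi^L=(A_t)_L^{-1}\mathbf 1$, extended by zeros. Since the blocks are simply-embedded, $A_t\xi^L$ takes a constant value $B_{KL}(t)\ge0$ on each $K\in\mathcal C$. Also $B_{LL}(t)=1$. Put $Q(t)=ZB(t)$. Then
$$Q_{KL}(t)=(z^K)^\top A_t\,\xi^L.$$
By (2), for $K\ne L$ this entry is nonnegative, and it is positive exactly when $K\Rightarrow L$. So $Q(t)$ is irreducible with nonnegative off-diagonal entries, for every $t$.

*Step 2: the kernels of $Z$.* By Lemma 3, there are $t^0$ and a positive $x$ with $A_{t^0}x=\mathbf 1$. The input to a block $L$ from outside is constant on $L$, so $(A_{t^0})_Lx_L$ is constant. Thus $x_L=r_L\xi^L$ with $r_L>0$. Using (2) and (5),
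$$(Q(t^0)r)_K=(z^K)^\top A_{t^0}x=z^K([N])=0.$$

By Perron–Frobenius, $Q(t^0)$ has rank $|\mathcal C|-1$, and its left kernel is spanned by a positive vector $\rho$. Since $Q(t^0)=ZB(t^0)$ and $Z\mathbf 1=0$, it follows that $\ker Z=\mathbb R\mathbf 1$. A nonzero left null vector of $Z$ also annihilates $Q(t^0)$, so it is a multiple of $\rho$. Hence $\rho^\top Z=0$.

*Step 3: $U$ is simply-embedded.* Fix $j\notin U$. For $L\in\mathcal C$, let $a_L\in\{0,1\}$ record whether $j$ projects to $L$. Equation (5) says $Za=0$, so $a$ is constant.

*Step 4: $U$ is good.* Now let $t$ be arbitrary. Since $\rho^\top Q(t)=\rho^\top ZB(t)=0$, the kernel of $Q(t)$ is spanned by a positive vector $r$. Then $B(t)r\in\ker Z$, so $B(t)r=c\mathbf 1$, with $c>0$. The positive vector $c^{-1}\sum r_L\xi^L$ therefore solves $(A_t)_U\,x=\mathbf 1$.

Finally, suppose $(A_t)_U\,y=0$. As in Step 2, $y=\sum r'_L\xi^L$ for some real $r'$, and $B(t)r'=0$. Then $r'\in\ker Q(t)$ is a multiple of $r$. Since $B(t)r\neq0$, we get $r'=0$. So $(A_t)_U$ is invertible. ∎

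*Proof of Theorem 1.* The implications (a)⇒(b) and (c)⇒(d) are immediate.

For (b)⇒(c), let $t_0=\delta/(\varepsilon+\delta)$. Take as the $\ell$-th component the graph on $\mathbb Z_{m_\ell}$ with edges $i\to i+1,\dots,i+d_\ell$, where $0\le d_\ell<m_\ell$. All row and column sums of $M_{\tau_\ell}$ equal $d_\ell+t_0$. Thus the uniform vector is an equilibrium. Summing the equilibrium equations shows that every positive equilibrium has value
$$t_\ell=(d_\ell+t_0)/m_\ell.$$
By (b), $[n]\in\operatorname{FP}(W)$. By Lemmas 1 and 2, $A_t$ has a positive equilibrium, so $A_tx=\mathbf 1$ has a positive solution. These vectors $t$ are dense in $(0,1)^N$, and Lemma 4 applies.

For (d)⇒(a), start from the partition into singletons and apply Lemma 5 until one block remains. This shows that $H$ is good. So every $A_t$ has a positive equilibrium, and Lemmas 1 and 2 give (a).

This procedure is also the algorithm. Finding a certificate is a linear program, since we may normalize the sum of the quantities in Definition 3 to be 1. Reject if $\emptyset$ has a certificate or if a proper block has none. Otherwise merge as in Lemma 5, and accept when one block remains. For $N\ge2$, the sets tested are $\emptyset$, the $N$ singletons, and at most $N-2$ merged blocks. ∎

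### 3.3 Proof of Theorem 2: indecomposable skeletons

Suppose $H$ is compositional, and choose *any* certificates $z^k$ for the singletons $\{k\}$. Apply Lemma 5 to the partition into singletons. Indecomposability forces $U=[N]$. So the matrix $Z$ with rows $z^k$ has kernel $\mathbb R\mathbf 1$ and a positive left null vector $\rho$.

Consider $(ZA\mathbf 1)_k=\sum_j z^k(\operatorname{out}(j))$. The term $j=k$ equals $\sum_{j:\,k\to j}z^k_j$. Distributing it among the other terms gives
$$(ZA\mathbf 1)_k=\sum_{j:\ k\to j}z^k(\operatorname{out}[j])+\sum_{j\ne k:\ k\not\to j}z^k(\operatorname{out}(j)).\tag{6}$$
Every term on the right is nonnegative. But $\rho^\top ZA\mathbf 1=0$ and $\rho$ is positive, so every term vanishes, for every $k$.

It follows that $A\mathbf 1\in\ker Z$, which means that $H$ has uniform in-degree. The vanishing terms are the equalities in (1). The signs in (1) follow from $z_j=z(\operatorname{out}[j])-z(\operatorname{out}(j))$.

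Conversely, if $H$ has uniform in-degree $d$, then $x=\mathbf 1/(d+\frac12)$ solves (4) for $K=\emptyset$. A nonzero $z$ with sum zero has $z_j\ne0$ for some $j\ne k$. If it satisfies (1), it is therefore a certificate for $\{k\}$, strict at $j$. Condition (d) of Theorem 1 holds. ∎

### 3.4 Proof of Theorem 3: permutation unions

For $H_\pi$, column $j$ of $A$ is the indicator of the cyclic interval $\{j+1,\dots,\pi(j)\}$. Hence
$$(e_{u+1}-e_u)^\top A=(e_u-e_{\pi^{-1}(u)})^\top\qquad(u\in\mathbb Z_N).\tag{7}$$
Together with the zero diagonal, (7) determines $A$. For $y=A_tx$, it gives
$$y_{u+1}-y_u=(1-t_u)x_u+t_{u+1}x_{u+1}-x_{\pi^{-1}(u)}.\tag{8}$$

**Lemma 6.** *For $H_\pi$ and any $t\in(0,1)^N$, the supports of equilibria of $A_t$ are exactly the nonempty unions of cycles of $\pi$.*

*Proof.* Let $x$ be an equilibrium with $x_u>0$. Then $y_{u+1}\le y_u$, so (8) gives $x_{\pi^{-1}(u)}>0$. Thus the support is a union of cycles.

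Next we construct a positive equilibrium. Consider the Markov chain that moves from $j$ to $\pi^{-1}(j)$ with probability $1-t_j$, and to $\pi^{-1}(j-1)$ with probability $t_j$. A closed set of states is invariant under both of these permutations, and hence under the group they generate. That group contains $j\mapsto j-1$, so the chain is irreducible.

Its stationary distribution $x$ is therefore positive. Stationarity at $\pi^{-1}(u)$ says exactly that the right side of (8) vanishes. So $y$ is constant, and $x$ is an equilibrium.

Finally, let $X$ be any nonempty union of cycles. With the inherited cyclic order, the subgraph induced on $X$ is the skeleton of the permutation $\pi|_X$. Take a positive equilibrium of $(A_t)_X$, with value $v$, and extend it by zeros. For $u\notin X$, (8) gives $y_{u+1}-y_u=t_{u+1}x_{u+1}\ge0$. Moving forward until we reach $X$ shows that $y_u\le v$. So the extended vector is an equilibrium of $A_t$. ∎

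*Proof of Theorem 3.* Part (a) follows from Lemmas 1, 2 and 6, because the supports in Lemma 6 do not depend on $t$.

For (b), first let $H=H_\pi$ be indecomposable. It is compositional by (a). Fix $k$ and put $u=\pi(k)$. By (7), rows $u$ and $u+1$ of $A$ agree outside columns $u$ and $k$. If $k\in\{u,u+1\}$, then $\{u,u+1\}$ would be simply-embedded, which is excluded. So $k\notin\{u,u+1\}$, and (7) shows that $u+1$ dominates $u$ in $H-k$.

Conversely, let $H$ be compositional, and let $u'_k$ dominate $u_k$ in $H-k$. Apply Section 3.3 to the certificates $z^k=e_{u'_k}-e_{u_k}$. Then $Z$ is the incidence matrix of an auxiliary directed multigraph with $N$ nodes and the $N$ arcs $(u_k,u'_k)$.

This multigraph is connected because $\ker Z=\mathbb R\mathbf 1$. It carries a positive circulation because $\rho^\top Z=0$. So every node has an incoming and an outgoing arc, and the multigraph is a single directed cycle.

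Label the nodes along this cycle, so that $u'_k=u_k+1$. Then $\pi(k)=u_k$ is a permutation. By (1), $z^k(\operatorname{out}(j))=[-z^k_j]_+$ for $j\ne k$. This equals 1 for $j=u_k$ and 0 otherwise. Since $ZA\mathbf 1=0$, we also get $z^k(\operatorname{out}(k))=-1$. These are the equations (7), so $H=H_\pi$. ∎

### 3.5 Proofs of Theorem 4 and Corollary 1: regular designs and rings

*Proof of Theorem 4.* (a) Let $d=2\lambda+1$ and $S=A-A^\top$. The hypotheses give
$$A+A^\top=J-I,\qquad A^\top A=(d-\lambda)I+\lambda J,\qquad S\mathbf 1=0.$$
Hence $SA=(J-I-2A^\top)A=A^\top-dI$. With $T=\operatorname{diag}(t)$, we obtain
$$Q:=SA_t=A^\top(I-T)+AT-dI.$$
Because $H$ is a tournament, every off-diagonal entry of $Q$ is strictly positive.

Let $x$ be an equilibrium of $A_t$ with value $v$, and put $w=v\mathbf 1-A_tx$. Then $w\ge0$, and $w_ix_i=0$ for all $i$. Since $Qx=-Sw$ and $S$ is skew-symmetric,
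$$\sum_{i\ne j}w_iQ_{ij}x_j=w^\top Qx=-w^\top Sw=0.$$
The supports of $w$ and $x$ are disjoint and $x\ne0$, so $w=0$. Thus $Qx=0$. If some $x_i$ were zero, we would have $(Qx)_i>0$. So every equilibrium of $A_t$ is positive. Since an equilibrium exists, Lemmas 1 and 2 give the product rule.

(b) The graph has uniform in-degree, so $\emptyset$ has no certificate. Fix $k$. Put $z_j=-(d-\mu)$ on the neighbors of $k$ and $z_j=\mu$ on the other nodes $j\ne k$. Choose $z_k$ so that $z([N])=0$.

If $j\neq k$ is not adjacent to $k$, then $z(\operatorname{out}(j))=-\mu(d-\mu)+(d-\mu)\mu=0$. Hence $z(\operatorname{out}[j])=\mu>0$.

If $j$ is adjacent to $k$, put $b=d-1-\lambda$. The complement of $\operatorname{out}[j]$ consists of $b$ neighbors of $k$ and $N-1-d-b$ non-neighbors. Its total weight is $\mu(N-1-d)-db$. This is zero, by counting in two ways the edges between neighbors and non-neighbors of $k$. Hence $z(\operatorname{out}[j])=0$ and $z(\operatorname{out}(j))=d-\mu>0$.

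So $z$ is a certificate for every proper set containing $k$, and condition (c) of Theorem 1 holds. ∎

*Proof of Corollary 1.* For $N=3$ the gluing is a clique union, and for $N=4$ it is a clique union of two disjoint unions. Theorem 3(a) covers both cases. The case $N=5$ follows from Theorem 4(b).

For $N\ge6$ the cycle is indecomposable. Indeed, a simply-embedded set with $1<|K|<N$ is adjacent to some outside node $j$, so $K=\{j-1,j+1\}$. But $j+2$ is adjacent to only one of these two nodes. By symmetry, it remains to test (1) for $k=0$.

For $N=6$, the vector $(z_0,\dots,z_5)=(1,-1,0,1,0,-1)$ works.

For $N\ge7$, (1) requires $z_j\ge0$ and $z_{j-1}+z_{j+1}=0$ for $2\le j\le N-2$. The equations with $3\le j\le N-3$ force $z_2=\dots=z_{N-2}=0$. The remaining two force $z_1=z_{N-1}=0$. Since the entries sum to zero, $z=0$. ∎

### 3.6 Proof of Theorem 5: complexity of the product rule

By Lemmas 1 and 2, the product rule holds exactly when all equilibria of $A_t$ are positive, for all $t\in(0,1)^N$. For necessity, use single-neuron components with $\varepsilon_j=1-t_j$ and $\delta_j=t_j$.

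Failure is therefore witnessed by a nonempty proper set $X$ for which some $x$ vanishing off $X$ satisfies
$$(Ax)_j<1<(Ax)_j+x_j\quad(j\in X),\qquad (Ax)_k\le1\quad(k\notin X).$$
Given $X$, this can be checked by linear programming. So the problem is in coNP.

Detecting a second equilibrium of a game is known to be NP-hard [13, 14]. We need a reduction in which the first equilibrium is positive and the answer is unaffected by the diagonal. We construct a matrix whose answer survives small perturbations, and then simulate it with permutation unions.

Let $\Gamma$ be an undirected graph on $q$ vertices, with adjacency matrix $E$ and independence number $\alpha$, and let $2\le\kappa\le q$. Deciding whether $\alpha\ge\kappa$ is NP-complete. We may assume that $q$ exceeds any fixed constant. Put
$$C=(\kappa-1)I+(q+1)E-J.$$
The Motzkin–Straus theorem [12] states that $g^\top(I+E)g\ge(\sum_i g_i)^2/\alpha$ for all $g\ge0$. Consequently,
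$$\alpha<\kappa\quad\Longrightarrow\quad g^\top Cg\ge0\ \text{ for all } g\ge0.\tag{9}$$

Write vectors in $\mathbb R^{1+3q}$ as $x=(x_0,p,h,s)$ with $p,h,s\in\mathbb R^q$, and set $g=p+h-3x_0\mathbf 1$. Define a matrix $M$ by
$$Mx=\big(0,\ \ 4x_0\mathbf 1-s-p,\ \ 3x_0\mathbf 1-p-h,\ \ 2x_0\mathbf 1+3Cg-s\big).$$
Its entries have absolute value at most $11q^2$, and its diagonal entries are $0$ or $-1$.

**Lemma 7.** *Let $q$ be sufficiently large, and let $M'$ differ from $M$ by at most $\eta=q^{-6}$ in each entry. Then all equilibria of $M'$ are positive if and only if $\alpha<\kappa$.*

*Proof.* All implied constants below are absolute. Consider a principal submatrix of $M'$ that retains the coordinate $x_0$ and all of $h$. Let $x$ be one of its equilibria, extended by zeros, with value $v$.

We have $v\ge(M'x)_0\ge-\eta$. So $(Mx)_a\ge-2\eta$ whenever $x_a>0$. This gives $p_i,h_i=O(x_0+\eta)$. The rows of $C$ have absolute sum at most $q^2$, so $s_i=O(q^2(x_0+\eta))$. Summing all coordinates gives $1=O(q^3(x_0+\eta))$, and therefore $x_0=\Omega(q^{-3})$.

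In particular, $v=(M'x)_0$. Rescale $x$ and $v$ so that $x_0=1$. For every index $a$, retained or not,
$$(M'x)_a-v=(Mx)_a+O(q^{-3}).\tag{10}$$
The equilibrium conditions give $h_i=[3-p_i]_++O(q^{-3})$. Hence $g_i=\hat g_i+O(q^{-3})$, where $\hat g_i=[p_i-3]_+$. Each retained $p_i$ or $s_i$ satisfies, respectively,
$$p_i=[4-s_i]_++O(q^{-3}),\qquad s_i=[2+3(C\hat g)_i]_++O(q^{-1}).\tag{11}$$

Suppose $\alpha<\kappa$, and retain all coordinates. If $\hat g_i>0$, then $p_i>3$, so $s_i\le1+o(1)$, and hence $(C\hat g)_i<0$. By (9), this forces $\hat g=0$. Then $s_i=2+o(1)$, $p_i=2+o(1)$ and $h_i=1+o(1)$. So $x$ is positive.

Suppose $\alpha\ge\kappa$, and let $X$ be a maximum independent set. Delete the coordinates $s_i$ for $i\in X$ and $p_i$ for $i\notin X$. Take an equilibrium of the remaining submatrix. By (11), $\hat g=\mathbf 1_X+O(q^{-3})$ entrywise, and so $Cg=C\mathbf 1_X+o(1)$. There are two kinds of deleted coordinate.

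- For $i\in X$, we have $(C\mathbf 1_X)_i=\kappa-1-\alpha\le-1$. The entry of $Mx$ at the deleted coordinate $s_i$ is at most $-1+o(1)$.
- For $i\notin X$, maximality gives $(C\mathbf 1_X)_i\ge q+1-\alpha\ge1$, so $s_i\ge5-o(1)$. The entry of $Mx$ at the deleted coordinate $p_i$ is at most $-1+o(1)$.

By (10), the normalized vector $x$ is an equilibrium of the full matrix $M'$, and it has zero entries. ∎

For odd $R=2d+1\ge3$, let $P_R$ be the skeleton of the cyclic permutation $j\mapsto j+d$ of $\mathbb Z_R$. Let $F$ be the composite graph with skeleton $P_R$ whose components are all copies of $P_{R^3}$.

**Lemma 8.** *For any diagonal entries in $(0,1)$, every equilibrium $\xi$ of the matrix $A_t$ of $F$ is positive and has value within $1/(2R)$ of $1/2$. For every $c\in[0,1]$, the total mass of $\xi$ on the first $\lfloor cR\rfloor$ components is within $3/R$ of $c$.*

*Proof.* Positivity follows from Lemmas 2 and 6.

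For a positive equilibrium $x$ on $P_m$, summing the $m$ equations gives $mv=(m-1)/2+\sum t_jx_j$. Thus $|v-\frac12|\le1/(2m)$. By Lemma 2, the component masses $x_k$ of $\xi$ form an equilibrium on $P_R$ whose diagonal satisfies $|t_k-\frac12|\le1/(2R^3)$. Its value is that of $\xi$, which proves the claim about the value.

Equation (8) now reads $x_k=(1-t_{k+d})x_{k+d}+t_{k-d}x_{k-d}$. Hence
$$\sum_k|x_{k+d}-2x_k+x_{k-d}|\le2/R^3.$$
Since $d$ generates $\mathbb Z_R$, any two of the differences $x_{k+d}-x_k$ are within $2/R^3$ of each other. They sum to zero, so each has absolute value at most $2/R^3$. Therefore $|x_k-1/R|\le2/R^2$, and the last claim follows. ∎

*Proof of Theorem 5.* It remains to prove hardness. Put $R=72q^8+1$ and
$$\hat M_{ab}=\frac12+\frac{M_{ab}-M_{bb}}{24q^2}\in[0,1].$$
Build $H$ from one copy $F_a$ of $F$ for each index $a$ of $M$. For $a\ne b$, draw all edges from the first $\lfloor\hat M_{ab}R\rfloor$ components of $F_b$ to $F_a$. This takes polynomial time.

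Fix any $t$, and apply Lemma 2 to the partition into the copies $F_a$. By Lemma 8, all equilibria of the diagonal blocks are positive, and every resulting matrix $B$ is within $3/R$ of $\hat M$ in each entry. So
$$M'=M+24q^2(B-\hat M)$$
is within $q^{-6}$ of $M$ in each entry. It is obtained from $B$ by positive scaling and by adding a constant to each column, so it has the same equilibria as $B$.

By Lemma 7, for *every* $t$, all equilibria of $A_t$ are positive if and only if $\alpha<\kappa$. This proves that the product rule is coNP-hard. Taking all $t_j=\delta/(\varepsilon+\delta)$ proves the statement about core motifs. ∎

## 4. Discussion

The three classical gluing rules are instances of a single rule for permutations, and the permutation skeletons belong to a larger class that Theorem 1 describes completely. Theorem 2 shows how tight the requirement is. In an indecomposable compositional skeleton, every certificate for a single node meets half of its inequalities with equality, and every component receives projections from the same number of others.

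**On the weight assumption.** Definition 1 allows more components than gCTLNs do, but fewer than the general low-rank gluings of [1]. Some restriction is needed even for clique unions. Take two neurons that do not inhibit each other, and couple both to a third with weight $-3/4$ in each direction. Both components have a fixed point of full support. The full-support equations of the whole network, however, have the unique solution $\theta(-2,-2,4)$.

**Mathematical parallels.** Up to conventions, the in-neighborhoods of $H_\pi$ are the successive states of a periodic juggling pattern, or the Grassmann necklace of $\pi$ (see [15]). Equation (7) is the familiar exchange rule for these objects. What is new here, to our knowledge, is their role as gluing rules and the converse in Theorem 3(b).

**Open questions.** Theorem 2 is a test and does not list the indecomposable compositional skeletons. We do not know how many there are on $N$ nodes. The graphs in the proof of Theorem 5 are decomposable, so the product rule may still be tractable for indecomposable skeletons. Finally, we have proved nothing about attractors. Simulations in [1] associate cyclic unions with sequences and clique unions with simultaneous activity, and it would be interesting to know what the other permutation unions produce.
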